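\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bs}{{\bar s}}
\newcommand{\by}{{\bar y}}
\newcommand{\bb}{{\bar b}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DM}{\Delta_{\bs}(M)}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\fat}{\mathrm{fat}}

\title{High probability generalization bounds for arbitrary algorithms\\ from their outputs on nearby datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform convergence proves generalization when the outputs of an algorithm on all datasets form a simple class. Uniform stability proves it when the outputs on adjacent datasets are nearly equal, which for a deterministic classifier means ignoring the data. We show that it suffices for the outputs on datasets \emph{near the observed one} to form a simple class.

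Let $R_t$ be the empirical Rademacher complexity of the classifiers that an algorithm can output after at most $t$ of the $n$ observed samples are changed. For every algorithm and distribution, with probability $1-\delta$, the estimation error $\Delta$ satisfies $\min\{\Delta,t/n\}=O(R_t+\sqrt{\log(1/\delta)/n})$ for all $t$. Thus an algorithm that overfits must, near its actual input, fit random signs almost as well as one that memorizes its data. We also prove a converse. If these classifiers have VC dimension $d$, then $\Delta=O(\sqrt{q/n}+q/t)$ for $q=d+\log(1/\delta)$. This is optimal up to a constant factor and improves the known $\sqrt{q/t}$. A version for real-valued losses contains both the entropy bound for a fixed class and the bound of Feldman and Vondr\'ak (2019) for uniformly stable algorithms, and it applies to differentially private algorithms too. As applications, we bound the error of ERM over an arbitrary class using a single empirical level set, and the error of a greedy algorithm using only the near-ties seen in its run.
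\end{abstract}

\section{Introduction}
An algorithm $M$ maps a dataset $\bs=(s_1,\ldots,s_n)\in Z^n$ to a function $M(\bs)\colon Z\to[0,1]$. The value $M(\bs,z)$ is the loss of the trained model on the example $z$. The samples are drawn independently from a distribution $\cP$, and we want to bound the \emph{estimation error}
$$\DM\doteq\big|\E_\cP[M(\bs)]-\cE_\bs[M(\bs)]\big|,$$
where $\E_\cP[f]$ is the mean of $f$ under $\cP$ and $\cE_\bs[f]=\frac1n\sum_i f(s_i)$. We call $M$ \emph{Boolean} if its values lie in $\{0,1\}$, as they do for the classification error of any deterministic learner.

Let $\dist$ denote Hamming distance. The object of this paper is the \emph{neighborhood class}
$$M_t(\bs)\doteq\{M(\by)\ :\ \by\in Z^n,\ \dist(\bs,\by)\le t\}.$$
The two main theories of generalization concern the two ends of this family. Uniform convergence requires $M_n(\bs)$, the whole range of $M$, to have small complexity. Uniform stability requires $M_1(\bs)$ to have small diameter for every $\bs$. Both conditions are restrictive. The range of an algorithm reflects its behavior on inputs that have nothing in common with the actual data. Uniform stability, on the other hand, is generally destroyed by a single discrete decision, and a Boolean algorithm with stability parameter below $1$ is constant.

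It is natural to ask only that $M_t(\bs)$ have small complexity, for some $t\ll n$ and for the dataset $\bs$ that was observed. The difficulty is that this class depends on the data, so the usual symmetrization argument does not apply. Exchanging a random half of the samples with fresh ones moves the dataset a distance of about $n/2$, far outside the region on which anything is assumed.

\subsection{Prior work}
The empirical Rademacher complexity of a class $\F$ is $\Rad_\bs(\F)\doteq\frac1n\E_\sigma\big[\max_{f\in\F}\sum_i\sigma_if(s_i)\big]$, where $\sigma$ is uniform in $\{\pm1\}^n$. We write
$$R_t(\bs)\doteq\Rad_\bs(M_t(\bs)).$$
The classical data-dependent bound \cite{Kol01,BM02} says that, with probability at least $1-\delta$,
\begin{equation}\label{eq:classical}
\DM=O\Big(R_n(\bs)+\sqrt{\log(1/\delta)/n}\Big).
\end{equation}
If the range of $M$ has VC dimension $d$, this is $O(\sqrt{(d+\log(1/\delta))/n})$, the optimal form of the theorem of Vapnik and Chervonenkis \cite{VC71}.

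An algorithm is $\gamma$-uniformly stable \cite{BE02} if $\|M(\bs)-M(\by)\|_\infty\le\gamma$ whenever $\dist(\bs,\by)=1$. Feldman and Vondr\'ak first proved a bound of order $\sqrt\gamma+1/\sqrt n$ for such algorithms \cite{FV18}, and then \cite{FV19} the nearly optimal bound
\begin{equation}\label{eq:fv}
\DM=O\Big(\gamma\log(n)\log(n/\delta)+\sqrt{\log(1/\delta)/n}\Big).
\end{equation}
The first term was later reduced to $\gamma\log(n)\log(1/\delta)$ \cite{BKZ20} and then to $\gamma\log(1/\delta)$ \cite{NN26}, which is tight \cite{Dew26}.

Much less is known between the two ends. Cannon, Ettinger, Hush and Scovel \cite{CEHS02} and Foster et al.\ \cite[Theorem 1]{FGK19} symmetrize with only $t$ fresh samples. Their bounds involve the outputs on all $n$-element subsets of a set of $n+t$ points. They treat the fresh points as a test set of size $t$, and so pay its sampling error. When these outputs have VC dimension $d$, the result is, up to logarithmic factors,
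\begin{equation}\label{eq:old}
\DM=O\Big(\sqrt{(d+\log(1/\delta))/t}\Big).
\end{equation}
This reaches the classical rate only for $t=\Omega(n)$. It also cannot be evaluated from the neighborhood of the observed dataset alone.

\subsection{Our contribution}
Our main result is that \eqref{eq:classical} remains true with $R_n$ replaced by $R_t$, as soon as the resulting bound is smaller than $t/n$. Nothing is assumed about the algorithm. Throughout, $n\ge2$, $\delta\in(0,1/2]$, the distribution $\cP$ is arbitrary, and $c$ denotes an absolute constant.

\begin{thm}\label{thm:main}
Let $M$ be a Boolean algorithm. With probability at least $1-\delta$ over $\bs\sim\cP^n$, for all $t\ge0$,
$$\min\Big\{\DM,\ \frac tn\Big\}\le c\left(R_t(\bs)+\sqrt{\frac{\ln(1/\delta)}{n}}\right).$$
\end{thm}

To certify error $\eps$ it is therefore enough to examine datasets that differ from the observed one in an $O(\eps)$ fraction of the samples. For the rate $1/\sqrt n$, a radius of $O(\sqrt n)$ is enough.

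The term $t/n$ cannot be improved. The \emph{memorizer} has loss $0$ on its training points and loss $1$ elsewhere. For the uniform distribution on a large domain its estimation error is close to $1$, and yet $R_t(\bs)\le t/n$ for all $t$. Theorem~\ref{thm:main} says that, up to constants, this is the slowest growth of $R_t$ that is compatible with overfitting. An algorithm with estimation error $\Delta$ has $R_t(\bs)=\Omega(t/n)$ at every radius from about $\sqrt n$ to $\Delta n$.

For a fixed class, small Rademacher complexity is necessary as well as sufficient for uniform convergence. This equivalence also extends to neighborhood classes. Let
$$U_t(\bs)\doteq\max_{f\in M_t(\bs)}\big|\E_\cP[f]-\cE_\bs[f]\big|.$$
This is the worst estimation error on $\bs$ when an adversary may change $t$ samples before training.

\begin{thm}\label{thm:equiv}
Let $M$ be a Boolean algorithm and $\nu=\sqrt{\ln(n/\delta)/n}$. With probability at least $1-\delta$, for all $t\in[n]$,
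$$\min\Big\{U_t(\bs),\ \frac tn\Big\}\le c\big(R_{2t}(\bs)+\nu\big)\qquad\text{and}\qquad\min\Big\{R_t(\bs),\ \frac t{n\ln n}\Big\}\le c\big(U_{2t}(\bs)+\nu\big).$$
\end{thm}

In terms of VC dimension we obtain the optimal bound at every radius, including radii far below $\sqrt n$.

\begin{thm}\label{thm:vc}
Let $M$ be a Boolean algorithm, $t>0$, $d\ge0$ and $q=d+\ln(1/\delta)$. Then
$$\Pr_{\bs\sim\cP^n}\left[\VC(M_t(\bs))\le d\ \text{ and }\ \DM>c\left(\sqrt{\frac qn}+\frac qt\right)\right]\le\delta.$$
\end{thm}

Theorem~\ref{thm:lower} gives a matching lower bound. The passage from \eqref{eq:old} to Theorem~\ref{thm:vc} is the same quadratic gain as the passage from $\sqrt\gamma$ to $\gamma$ for uniform stability, with $d/t$ in the role of $\gamma$. In particular, the full VC rate holds once $t\ge\sqrt{nq}$.

Theorem~\ref{thm:main} is false for real-valued losses. The memorizer scaled by a small $a>0$ has error about $a$, while $R_{an}(\bs)\le a^2$. Each scale of the loss needs its own radius. The next theorem uses the fat-shattering dimension $\fat_r$ (Definition~\ref{def:fat}), which is zero exactly when the class has diameter at most $r$.

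\begin{thm}\label{thm:real}
Let $M$ have values in $[0,1]$ and let $J=\lceil\log_2n\rceil$. Fix radii $t_1\ge\dots\ge t_J>0$ and integers $0\le d_1\le\dots\le d_J$. Call $\bs$ \emph{regular} if $\fat_{2^{-j}}(M_{t_j}(\bs))\le d_j$ for all $j\in[J]$. With probability at least $1-\delta$, either $\bs$ is not regular or
$$\DM\le c\sum_{j=1}^J2^{-j}\min\left\{1,\ \frac{(d_j+1)\ln n+\ln(1/\delta)}{t_j}+\sqrt{\frac{j(d_j+1)+\ln(1/\delta)}{n}}\right\}.$$
\end{thm}

Letting $t_j\to\infty$ gives the entropy bound for a fixed class \cite{MV03}. For a $\gamma$-uniformly stable algorithm, every dataset is regular with $t_j=2^{-j}/(2\gamma)$ and $d_j=0$, and the theorem gives exactly \eqref{eq:fv}. (In that special case it does not recover the later logarithmic improvements.) Every term with $d_j,t_j\ge1$ is necessary up to a factor $O(\log n)$; see Section~\ref{sec:lower}.

\paragraph{Proof approach:}
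For Theorem~\ref{thm:main} we build an auxiliary algorithm. Among the nearby datasets on which $M$ overfits, it picks one whose output correlates best with random weights on the samples, with a penalty for distance. The penalty depends on the data, but one sample changes it too little to compensate for a change of a Boolean value. This yields an exact comparison between the auxiliary output on a training point and on a fresh point, which takes the place of symmetrization. Theorem~\ref{thm:vc} follows by the dataset size reduction of \cite{FV19}. For Theorem~\ref{thm:real} we show that, on a block of about $t^2/d$ samples, a bound on the dimension of the neighborhood classes forces almost all outputs into one class of the same dimension. We then chain over nested blocks, which shrink with the scale as in the recursion of \cite{FV19}.

\subsection{Applications}
The class $M_t(\bs)$ is hard to compute in general, but it can often be bounded from a single run.

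\paragraph{Empirical risk minimization:}
For a class $\F\subseteq\{0,1\}^Z$ let $\F_\bs(\eps)=\{f\in\F:\cE_\bs[f]\le\min_{g\in\F}\cE_\bs[g]+\eps\}$. This is sometimes called the empirical Rashomon set \cite{SRP22}.

\begin{cor}\label{cor:erm}
For every $\F\subseteq\{0,1\}^Z$ and $\eps>0$, with probability at least $1-\delta$,
$$\min\Big\{\eps,\ \max_{f\in\F_\bs(\eps)}\big|\E_\cP[f]-\cE_\bs[f]\big|\Big\}\le c\left(\Rad_\bs(\F_\bs(2\eps))+\sqrt{\frac{\ln(1/\delta)}n}\right).$$
\end{cor}

The known localized bounds \cite{BBM05,Kol06} need control of all the larger level sets, or of the star hull of the class. Here one empirical level set is enough, and the rest of $\F$ is arbitrary.

\paragraph{Greedy choices, tuning and stopping:}
Many procedures repeatedly pick the candidate with the best empirical score. Examples are growing a decision tree, selecting features, tuning hyperparameters and deciding when to stop. We bound their estimation error in terms of the number of near-ties at each step of the actual run (Corollary~\ref{cor:greedy}). A step with a clear winner costs nothing, however many candidates it had. The self-bounding and microchoice bounds \cite{Fre98,LB03} have a similar aim, but they take a union bound over the candidates or over the queries that score them.

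\paragraph{Differential privacy:}
Feldman and Vondr\'ak \cite{FV19} note that they know of no way to relate their theorem to the high probability bounds for differentially private algorithms \cite{DFH15}. We show that a private algorithm, implemented with a suitable random seed, has few outputs near a typical dataset. Up to logarithmic factors, the bounds for pure privacy and for uniform stability are therefore both cases of Theorem~\ref{thm:real}, which also covers their composition (Corollary~\ref{cor:dp}).

\subsection{Other related work}
Algorithmic luckiness \cite{HW02}, conditional mutual information \cite{SZ20} and algorithm-dependent Rademacher complexity \cite{SEH23} consider the outputs on all ways of splitting a double sample, so they work at radius $n$. Hypothesis set stability \cite{FGK19} and random set stability \cite{TBD25} assume that adjacent datasets give hypothesis sets with close losses at every point. For deterministic Boolean losses this forces a fixed set. Kutin and Niyogi \cite{KN02} allow stability to fail on a set of datasets of small probability, which is a condition on the unknown distribution.

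Several of our ingredients have relatives elsewhere. Scoring an output by the distance to a dataset that produces it is the idea of the inverse sensitivity mechanism \cite{AD20}. Testing a condition near the observed dataset is the idea of propose-test-release \cite{DL09}, and the large margin mechanism \cite{CHS14} selects privately at a cost that depends only on the number of near-maximizers. These methods design a new randomized algorithm, whereas we analyze a given one. Random linear perturbations of a discrete maximization are familiar from the isolation lemma \cite{MVV87} and from online learning \cite{KV05}.

\section{Preliminaries}
We take $Z$ to be finite, so that maxima are attained and measurability is not an issue. No bound depends on $|Z|$. The quantities $R_t(\bs)$ and $U_t(\bs)$ are non-decreasing in $t$. For a fixed class $\F\subseteq[0,1]^Z$, changing one sample changes $n\Rad_\bs(\F)$ by at most $1$.

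A function on a product space has \emph{sensitivity} $a$ if changing one coordinate changes its value by at most $a$.

\begin{lem}[McDiarmid \cite{McD89}]\label{lem:mcd}
If $\omega$ has $n$ independent coordinates and $g$ has sensitivity $a$, then $\Pr[g(\omega)\ge\E[g]+\lambda]\le e^{-2\lambda^2/(na^2)}$ for all $\lambda\ge0$.
\end{lem}

We use the following standard consequence.

\begin{lem}\label{lem:blow}
If $\omega$ has $n$ independent coordinates and $\Pr[\omega\in A]\ge p>0$, then
$$\Pr\big[\dist(\omega,A)>\sqrt{2n\ln(1/p)}\big]\le p.$$
\end{lem}
\begin{proof}
The function $\dist(\cdot,A)$ has sensitivity $1$ and vanishes on $A$. By the lower tail bound, its mean is at most $\sqrt{n\ln(1/p)/2}$. Now apply the upper tail bound with $\lambda=\sqrt{n\ln(1/p)/2}$.
\end{proof}

\begin{defn}\label{def:fat}
A class $\F$ \emph{$r$-shatters} the points $z_1,\ldots,z_k$ if there are reals $a_1,\ldots,a_k$ such that, for every $e\in\{0,1\}^k$, some $f\in\F$ has $f(z_i)>a_i+r$ when $e_i=1$ and $f(z_i)\le a_i$ when $e_i=0$. The largest such $k$ is $\fat_r(\F)$. For a Boolean class, $\VC(\F)=\fat_0(\F)$.
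\end{defn}

If $\F$ is a union of $2^d$ sets, each of diameter at most $r$ in $\|\cdot\|_\infty$, then $\fat_r(\F)\le d$. We need two known facts about these dimensions.

\begin{lem}\label{lem:known}
There is a constant $K\ge1$ for which the following hold.
\begin{enumerate}
\item[(a)] \textup{(Dudley \cite{Dud78})} If $\F$ is Boolean and $\VC(\F)\le d$, then $\Rad_\bs(\F)\le K\sqrt{d/n}$ for all $\bs\in Z^n$.
\item[(b)] \textup{(Mendelson and Vershynin \cite[Theorem 1]{MV03})} Let $W$ be finite, $r\in(0,1/2]$, and $\F\subseteq[0,1]^W$ with $\fat_{3r}(\F)\le d$. There is a set $\cC\subset\mathbb R^W$ of size at most $r^{-Kd}$ such that every $f\in\F$ is within Euclidean distance $Kr\sqrt{|W|}$ of $\cC$.
\end{enumerate}
\end{lem}

\section{Proofs of the Main Results}

\subsection{Overview of our approach}
Let $B$ be the set of datasets on which the neighborhood class is simple and $M$ nevertheless overfits. If $B$ is not very unlikely, then by Lemma~\ref{lem:blow} a typical dataset is close to $B$. So near a typical dataset there are outputs that overfit it, and they belong to a class of small Rademacher complexity. It remains to contradict this in expectation.

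\paragraph{Selection.}
Give each sample a random weight $\xi_i$ of mean zero. Select the $\by\in B$ that maximizes $\sum_i\xi_iM(\by,s_i)-\frac12\dist(\bs,\by)$. The first term is small on a simple class, so the maximizer stays close to $\bs$, and its output $f$ still overfits $\bs$.

\paragraph{Exchange.}
Suppose that $f(z)=1$ at a fresh point $z$. If $z$ is put into the dataset with a large positive weight, then the newly selected function also equals $1$ at $z$. Summing over the positions where $z$ can be put shows that, on average, $\E_\cP[f]$ is at most a weighted empirical mean of $f$. On a simple class the weights hardly matter, so $f$ does not overfit.

\paragraph{Remaining issues.}
Nothing is known about distant datasets, so the maximization has to be restricted to a ball. The exchange step fails when the maximizer lies on the boundary of that ball. We remove such cases with a cutoff function of small sensitivity.

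\subsection{The Rademacher bound}

\begin{lem}\label{lem:core}
Let $M$ be Boolean and let $u\ge3\sqrt n$ be an integer. The set
$$B=\big\{\by\in Z^n:\ nR_{70u}(\by)\le u\ \text{ and }\ n\big(\E_\cP[M(\by)]-\cE_\by[M(\by)]\big)\ge70u\big\}$$
has probability at most $p\doteq e^{-u^2/(2n)}$ under $\cP^n$.
\end{lem}

\begin{proof}
Suppose that $\cP^n(B)>p$, and note that $p<1/10$. Let $\xi_1,\ldots,\xi_n$ be independent of each other and of $\bs$, equal to $3$ with probability $1/4$ and to $-1$ otherwise. Let $\omega$ be the vector with the $n$ coordinates $\omega_i=(s_i,\xi_i)$, and put $N_\omega(f)=\sum_i\xi_if(s_i)$. For every Boolean $f$, this has sensitivity $4$ in $\omega$.

\emph{The cutoff.}
For each $\bs$ fix a nearest point $\bb(\bs)\in B$. Call $\omega$ \emph{typical} if $\dist(\bs,\bb(\bs))\le u$ and $|N_\omega(f)|\le8u$ for $f\equiv1$ and for all $f\in M_{70u}(\bb(\bs))$.

By Lemma~\ref{lem:blow}, the first condition fails with probability at most $p$. When it holds, $n\Rad_\bs(M_{70u}(\bb(\bs)))\le2u$. We can write $\xi_i=\alpha_i+\beta_i+\alpha_i\beta_i$ with independent uniform signs $\alpha_i,\beta_i$, so $\xi$ and $-\xi$ are both sums of three uniformly distributed sign vectors. Hence, given $\bs$, the maxima of $N_\omega$ and of $-N_\omega$ over $M_{70u}(\bb(\bs))$ have expectation at most $6u$. By Lemma~\ref{lem:mcd}, each exceeds $8u$ with probability at most $p$. The same holds for $\pm N_\omega(1)$. So $\omega$ is typical with probability at least $1-5p\ge1/2$.

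Let $\Omega$ be the set of typical vectors and define
\begin{equation}\label{eq:psi}
\psi(\omega)=\max\{0,\ 1-\dist(\omega,\Omega)/u\}.
\end{equation}
Then $\psi$ has sensitivity $1/u$ and $\E[\psi]\ge1/2$. If $\psi(\omega)>0$, then $\omega$ is at distance less than $u$ from a typical vector. So there is $\bb\in B$ with
\begin{equation}\label{eq:support}
\dist(\bs,\bb)<2u\qquad\text{and}\qquad|N_\omega(f)|\le12u\ \text{ for all }f\in M_{70u}(\bb)\cup\{1\}.
\end{equation}

\emph{Selection.}
Suppose that $\psi(\omega)>0$. Call $\by$ \emph{feasible} for $\omega$ if $\by\in B$ and $\dist(\bs,\by)\le50u$. Let $\by_\omega$ be a feasible dataset that maximizes
$$V(\omega,\by)=N_\omega(M(\by))-\tfrac12\dist(\bs,\by),$$
and let $f_\omega=M(\by_\omega)$. If $\psi(\omega)=0$, put $f_\omega=0$. The dataset $\bb$ of \eqref{eq:support} is feasible, and the output on every feasible dataset lies in $M_{70u}(\bb)$. Therefore $12u-\frac12\dist(\bs,\by_\omega)\ge V(\omega,\bb)>-13u$, that is,
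\begin{equation}\label{eq:interior}
\dist(\bs,\by_\omega)<50u.
\end{equation}
In particular, $\by_\omega$ remains feasible when one coordinate of $\omega$ is changed.

\emph{Exchange.}
Fix $i$ and $z,z'\in Z$. Let $\omega^+$ and $\omega^-$ agree outside coordinate $i$, with $\omega_i^+=(z,3)$ and $\omega_i^-=(z',-1)$. We claim that
\begin{equation}\label{eq:exchange}
\psi(\omega^-)f_{\omega^-}(z)\le\psi(\omega^+)f_{\omega^+}(z)+1/u.
\end{equation}
Since $\psi$ has sensitivity $1/u$, this can fail only if both values of $\psi$ are positive, $f_{\omega^-}(z)=1$ and $f_{\omega^+}(z)=0$. In that case $\by_{\omega^+}$ and $\by_{\omega^-}$ are feasible for both vectors. By their optimality, the difference $V(\omega^+,\by)-V(\omega^-,\by)$ is at least as large at $\by_{\omega^+}$ as at $\by_{\omega^-}$. But this difference is within $1/2$ of $3M(\by,z)+M(\by,z')$. So it is at most $3/2$ at $\by_{\omega^+}$ and at least $5/2$ at $\by_{\omega^-}$. This proves \eqref{eq:exchange}.

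Average \eqref{eq:exchange} over independent $z,z'\sim\cP$ and over the other coordinates. Since $\omega^-$ does not depend on $z$, we get
$$\E\big[\psi(\omega)\,\E_\cP[f_\omega]\ \big|\ \xi_i=-1\big]\le\E\big[\psi(\omega)f_\omega(s_i)\ \big|\ \xi_i=3\big]+1/u.$$
Conditioning on $\xi_i=-1$ amounts to multiplying by the density $1-\xi_i/3$, and conditioning on $\xi_i=3$ to multiplying by $1+\xi_i$. Summing over $i$ gives $\E[\psi Y]\le n/u$, where
$$Y=n\big(\E_\cP[f_\omega]-\cE_\bs[f_\omega]\big)-\tfrac13\E_\cP[f_\omega]\,N_\omega(1)-N_\omega(f_\omega).$$
If $\psi(\omega)>0$, then $\by_\omega\in B$ and \eqref{eq:interior} show that the first term of $Y$ is at least $70u-50u$. By \eqref{eq:support}, $Y\ge20u-4u-12u=4u$. Hence $2u\le\E[\psi Y]\le n/u$, which contradicts $u\ge3\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $u_k=2^k\lceil4\sqrt{n\ln(1/\delta)}\rceil$ for $k\ge0$. Apply Lemma~\ref{lem:core} with every $u_k$ to both $M$ and $1-M$, which have the same $R_t$. The union of the resulting sets has probability at most $2\sum_k\delta^{8\cdot4^k}\le\delta$. Let $\bs$ lie outside this union. Given $t$, let $u$ be the smallest $u_k$ that is at least $nR_t(\bs)$. If $t>70u$, then $nR_{70u}(\bs)\le u$, and so $n\DM<70u$. In either case
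$$\min\{n\DM,\ t\}\le70u\le70\max\{u_0,\ 2nR_t(\bs)\}.\qedhere$$
\end{proof}

\subsection{The converse}
The second half of Theorem~\ref{thm:equiv} follows the same plan, with positive weights. We first treat a range of radii over which $R_t$ at most doubles.

\begin{lem}\label{lem:conv}
Let $M$ be Boolean, let $u\ge3\sqrt n$ and $\rho\ge0$ be integers, let $\rho'=\rho+160u$, and let $\eta\in(0,1]$. The set
$$B=\big\{\by:\ nU_{\rho'}(\by)\le u\ \text{ and }\ 24u\le\eta nR_\rho(\by)\le\eta nR_{\rho'}(\by)\le48u\big\}$$
has probability at most $p=e^{-u^2/(2n)}$.
\end{lem}

\begin{proof}
Suppose not. Let the $\xi_i$ be independent and uniform in $\{\pm\eta\}$, and define $\omega$, $N_\omega$ and $\bb(\bs)$ as before. Now $N_\omega(f)$ has sensitivity $2$. Call $\omega$ typical if, for $\bb=\bb(\bs)$,
$$\dist(\bs,\bb)\le u,\qquad|N_\omega(1)|\le u,\qquad\max_{f\in M_\rho(\bb)}N_\omega(f)\ge22u,\qquad\max_{f\in M_{\rho'}(\bb)}N_\omega(f)\le50u.$$
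Given an $\bs$ that satisfies the first condition, the two maxima have expectations at least $23u$ and at most $49u$, respectively. By Lemmas~\ref{lem:mcd} and~\ref{lem:blow}, $\omega$ is typical with probability at least $1-5p\ge1/2$. Define $\psi$ by \eqref{eq:psi}, and put
$$X_\omega(f)=\sum_i\xi_i\big(f(s_i)-\E_\cP[f]\big),\qquad\Gamma_\omega(f)=\sum_i\big(f(s_i)-\E_\cP[f]\big).$$
Suppose that $\psi(\omega)>0$, and take $\bb$ from a typical vector at distance less than $u$. Passing from that vector to $\omega$ changes every $N_\omega(f)$ by at most $2u$, so $|X_\omega(f)-N_\omega(f)|\le|N_\omega(1)|\le3u$. Thus $\dist(\bs,\bb)<2u$ and
\begin{equation}\label{eq:support2}
\max_{M_\rho(\bb)}X_\omega\ge17u,\qquad\max_{M_{\rho'}(\bb)}X_\omega\le55u,\qquad\max_{M_{\rho'}(\bb)}|\Gamma_\omega|\le3u.
\end{equation}

For such $\omega$, call any $\by\in Z^n$ with $\dist(\bs,\by)\le\rho+158u$ feasible. Let $\by_\omega$ be a feasible maximizer of
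$$V(\omega,\by)=X_\omega(M(\by))+2\Gamma_\omega(M(\by))-\tfrac13\max\{0,\ \dist(\bs,\by)-\rho-2u\},$$
and let $f_\omega=M(\by_\omega)$. Again $f_\omega=0$ if $\psi(\omega)=0$. All feasible outputs lie in $M_{\rho'}(\bb)$. All datasets within distance $\rho$ of $\bb$ are feasible and pay no penalty, so by \eqref{eq:support2} the maximum is at least $11u$. This has two consequences. First, the penalty at $\by_\omega$ is at most $55u+6u-11u=50u$, so $\dist(\bs,\by_\omega)\le\rho+152u$ and $\by_\omega$ remains feasible when one sample is changed. Second, $X_\omega(f_\omega)\ge5u$, and therefore
\begin{equation}\label{eq:neg}
\E\big[\psi(\omega)\big(\Gamma_\omega(f_\omega)-X_\omega(f_\omega)\big)\big]\le-2u\,\E[\psi]\le-u.
\end{equation}

Now let $\omega$ and $\omega'$ differ only in the $i$-th sample, which is $z$ in $\omega$ and $z'$ in $\omega'$. Write $g(f)=f(z)-f(z')$. The difference $V(\omega,\by)-V(\omega',\by)$ is within $1/3$ of $(2+\xi_i)g(M(\by))$. If both values of $\psi$ are positive, optimality gives $(2+\xi_i)(g(f_\omega)-g(f_{\omega'}))\ge-2/3$. Since $2+\xi_i\ge1$ and $g$ takes integer values, $g(f_\omega)\ge g(f_{\omega'})$. As $|g|\le1$, in all cases
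$$\psi(\omega)g(f_\omega)-\psi(\omega')g(f_{\omega'})\ge-1/u.$$
Averaging over $z$, $z'$ and the other samples gives $2\,\E\big[\psi(\omega)(f_\omega(s_i)-\E_\cP[f_\omega])\mid\xi\big]\ge-1/u$. Multiply by $(1-\xi_i)/2\in[0,1]$, sum over $i$ and average over $\xi$. This shows that the left side of \eqref{eq:neg} is at least $-n/u>-u$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
For a fixed $t$, let $M'(\bs)$ be a function in $M_t(\bs)$ that attains $U_t(\bs)$. Then $M'_t(\bs)\subseteq M_{2t}(\bs)$. Apply Theorem~\ref{thm:main} to $M'$ with failure probability $\delta/(2n)$. A union bound over $t$ gives the first inequality.

Let $u_0=\lceil4\sqrt{n\ln(n/\delta)}\rceil$ and $L=\lfloor\log_2n\rfloor$. Apply Lemma~\ref{lem:conv} to all integers $u\in[u_0,n]$, all $\rho\in[2n]$ and all $\eta\in\{1,1/2,\ldots,2^{-L}\}$. The union of the sets $B$ has probability at most $2n^3(\delta/n)^8\le\delta/2$. Let $\bs$ lie outside it, fix $t\in[n]$, and put $u=\max\{u_0,\lceil nU_{2t}(\bs)\rceil\}$.

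Suppose that $nR_t(\bs)\ge24u$ and $t\ge160u(L+1)$. The radii $\rho_l=t+160ul$, for $0\le l\le L+1$, are at most $2t$. The integers $k_l=\lfloor\log_2(nR_{\rho_l}(\bs)/(24u))\rfloor$ are non-decreasing and lie in $\{0,\ldots,L\}$, so $k_l=k_{l+1}$ for some $l$. Then $\bs$ belongs to the set $B$ with parameters $u$, $\rho_l$ and $\eta=2^{-k_l}$, which we excluded. Hence $nR_t(\bs)<24u$ or $t<160u(L+1)$, and the second inequality follows.
\end{proof}

\subsection{Dataset size reduction and the VC bound}
Following \cite{FV19}, we fix the samples outside a block and view $M$ as an algorithm on the block. Following \cite{BKZ20}, we combine blocks through moments, so that their number does not enter the bound.

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
We may assume that $t\ge1$. Let $E$ be the event $\VC(M_t(\bs))\le d$. For a nonempty $I\subseteq[n]$ let
$$\Delta_I=\Big|\E_\cP[M(\bs)]-\frac1{|I|}\sum_{i\in I}M(\bs,s_i)\Big|.$$
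If $I$ is partitioned into parts, then $\Delta_I$ is at most a weighted average of the values on the parts.

Condition on the samples outside $I$. The neighborhood class of the resulting algorithm is contained in $M_t(\bs)$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:known}(a), there is a constant $c_1\ge1$ such that, for all $\lambda\ge d+1$,
\begin{equation}\label{eq:block}
\Pr\big[E\text{ and }\Delta_I>c_1\sqrt{\lambda/|I|}\big]\le e^{-\lambda}\qquad\text{whenever }|I|<\frac{t^2}{c_1^2\lambda}.
\end{equation}
Indeed, the condition on $|I|$ says that $t/|I|>c_1\sqrt{\lambda/|I|}$.

Next let $|I|=m\le t^2$. We claim that, for a constant $c_2$ and all $\lambda\ge d+1$,
\begin{equation}\label{eq:tail}
\Pr\big[E\text{ and }\Delta_I>c_2\big(\sqrt{\lambda/m}+\lambda/t\big)\big]\le c_2\lambda e^{-\lambda}.
\end{equation}
If $4c_1^2\lambda>t^2$, then $\lambda/t\ge1/(2c_1)$ and the claim is trivial. Otherwise let $k=\lceil4c_1^2\lambda m/t^2\rceil\le m$, and split $I$ into $k$ parts with sizes between $m/(2k)$ and $2m/k$. The bound \eqref{eq:block} applies to each part. So on $E$ we have $\Delta_I\le c_1\sqrt{2\lambda k/m}$, except with probability $ke^{-\lambda}$. This gives \eqref{eq:tail}, since $k\le1+4c_1^2\lambda m/t^2\le5c_1^2\lambda$.

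Integrating \eqref{eq:tail} shows that the $L_{q+1}$ norm of $\mathbf 1_E\Delta_I$ is $O(\sqrt{q/m}+q/t)$. If $n\le t^2$, take $I=[n]$. Otherwise partition $[n]$ into blocks with sizes between $t^2/8$ and $t^2$, and use the triangle inequality. In both cases $\|\mathbf 1_E\DM\|_{q+1}=O(\sqrt{q/n}+q/t)$. By Markov's inequality, $\mathbf 1_E\DM$ exceeds $e$ times this norm with probability at most $e^{-q-1}\le\delta$.
\end{proof}

\subsection{A matching lower bound}\label{sec:lower}
The construction selects among many independent features, a standard source of overfitting that is also used in \cite{Dew26}.

\begin{thm}\label{thm:lower}
There are positive constants $c_0,\delta_0,n_0$ such that the following holds for all integers $n\ge n_0$ and $t,d\ge1$ and all $\delta\in(0,\delta_0]$. Let $q=d+\ln(1/\delta)$. There are a distribution $\cP$ and a Boolean algorithm $M$ with $|M_t(\bs)|\le2^d$, and hence $\VC(M_t(\bs))\le d$, for \emph{every} $\bs$, such that
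$$\Pr\left[\DM\ge c_0\min\left\{1,\ \sqrt{\frac qn}+\frac qt\right\}\right]\ge\delta.$$
\end{thm}

\begin{proof}
Let $A=e^{20}$ and $\eps=\frac1{6A}\min\{1,\max\{q/t,\sqrt{q/n}\}\}$. For suitable $n_0$ and $\delta_0$ we have $\eps\ge1/\sqrt n$. Let $\theta=\lceil n/2+\eps n\rceil$. Let $b(a)$ and $G(a)$ be the probabilities that a $\mathrm{Bin}(n,1/2)$ variable equals $a$ and is at least $a$, respectively.

For $1\le a\le n/2+3\eps n$ we have $b(a-1)/b(a)=a/(n-a+1)\le e^{18\eps}$. Also $\theta+1/\eps\le n/2+3\eps n$. So for $1\le a\le\theta$, each of $b(a),\ldots,b(a+\lfloor1/\eps\rfloor)$ is at least $b(a-1)/A$. It follows that $G(a-1)\le(1+A\eps)G(a)$ for all $a\le\theta$. Since $G(\lceil n/2\rceil)\ge1/2$, this also gives $1/G(\theta)\le2e^{2A\eps^2n}\le e^{3A\eps^2n}$. Therefore
\begin{equation}\label{eq:ratio}
G(\theta-2t)/G(\theta)\le\exp\big(3A\min\{\eps t,\eps^2n\}\big)\le e^{q/2}\le2^d/\sqrt\delta.
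\end{equation}

Let $\mu=\sqrt\delta/4$ and $k=\lceil\mu/G(\theta)\rceil$, and let $\cP$ be uniform on $Z=\{0,1\}^k$. The \emph{count} of a feature $l\in[k]$ is the number of samples whose $l$-th coordinate is $1$. Call a dataset \emph{active} if some count is at least $\theta$ and at most $2^d-1$ counts are at least $\theta-2t$. On an active dataset, $M$ outputs $z\mapsto z_l$ for the first $l$ with count at least $\theta$. Its estimation error is then at least $\eps$. On other datasets it outputs $0$.

If two active datasets are both within distance $t$ of $\bs$, then the feature chosen on the second has count at least $\theta-2t$ on the first. Hence $|M_t(\bs)|\le2^d$.

Some count reaches $\theta$ with probability at least $1-e^{-\mu}\ge\mu/2$. Condition on the first feature for which this happens. Every other count is then at least $\theta-2t$ with probability at most $G(\theta-2t)$. By \eqref{eq:ratio}, the expected number of such other counts is at most $(k-1)G(\theta-2t)\le2^{d-2}$. By Markov's inequality, there are fewer than $2^d-1$ of them with probability at least $1/2$. So the dataset is active with probability at least $\sqrt\delta/16$, which is at least $\delta$ if $\delta_0\le1/256$.
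\end{proof}

Take this algorithm for the parameters $\lceil t_j\rceil$ and $d_j$, and multiply it by $2^{-j+1}$. Then every dataset is regular in the sense of Theorem~\ref{thm:real}. This shows that the $j$-th term of that theorem is needed up to a factor $O(\log n)$.

\subsection{Real-valued losses}
The next lemma turns a bound on the dimension of each neighborhood class into a bound on the dimension of one class.

\begin{lem}\label{lem:global}
Let $|W|\le2n$, $r\in[1/(2n),1/2]$ and $\beta\in(0,1)$. Let $d\ge0$ be an integer and $p=\beta n^{-5(d+1)}$. Let a function $g_x\in[0,1]^W$ be given for each $x\in\{\pm1\}^m$, and let $t\ge\sqrt{8m\ln(1/p)}$. Suppose that $G\subseteq\{\pm1\}^m$ satisfies
$$\fat_r\{g_{x'}:\dist(x,x')\le t\}\le d\qquad\text{for all }x\in G.$$
Then there is $G'\subseteq G$ such that $G\setminus G'$ has uniform measure at most $\beta$ and $\fat_{3r}\{g_x:x\in G'\}\le d$.
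\end{lem}

\begin{proof}
A \emph{pattern} consists of $d+1$ points of $W$ and a value of $\lfloor g(w)/r\rfloor$ for each of these points $w$. There are at most $(2n\cdot3n)^{d+1}\le n^{5(d+1)}$ patterns. Call a pattern \emph{rare} if the set of $x\in G$ for which $g_x$ exhibits it has measure less than $p$. Let $G'$ consist of those $x\in G$ that exhibit no rare pattern. Then $G\setminus G'$ has measure at most $\beta$.

Suppose that $\{g_x:x\in G'\}$ $3r$-shatters $w_1,\ldots,w_{d+1}$, with levels $a_i$ and witnesses $x_e\in G'$ for $e\in\{0,1\}^{d+1}$. Let $A_e$ be the set of $x\in G$ with the same pattern as $x_e$ on these points. It has measure at least $p$. Every $x\in A_e$ has $g_x(w_i)>a_i+2r$ if $e_i=1$, and $g_x(w_i)\le a_i+r$ if $e_i=0$. So any choice of one element from each $A_e$ gives a class that $r$-shatters these points.

Since $2^{d+1}p<1$, Lemma~\ref{lem:blow} and a union bound give a point within distance $\sqrt{2m\ln(1/p)}\le t/2$ of every $A_e$. Choose from each $A_e$ an element nearest to that point. These elements lie in $G$ and are within distance $t$ of each other. This contradicts the assumption on $G$.
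\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Let $D_j=(d_j+1)\ln n+\ln(1/\delta)\ge1$. Let $\eps_j$ be the second argument of the $j$-th minimum in the theorem; it is non-decreasing in $j$. Let $L$ be the largest $j\le J$ with $\eps_j\le1/15$, or $0$ if there is none. Both $2^{-L}$ and $1/\sqrt n$ are at most a constant times the sum in the theorem. So it suffices to prove the bound $O\big(2^{-L}+1/\sqrt n+\sum_{j\le L}2^{-j}\eps_j\big)$.

\emph{Symmetrization.}
Let $\bs'\sim\cP^n$ be independent of $\bs$. Given $\bs$, Chebyshev's inequality shows that $\cE_{\bs'}[M(\bs)]$ is within $1/\sqrt n$ of $\E_\cP[M(\bs)]$ with probability at least $3/4$. It is therefore enough to bound $|\cE_\bs[M(\bs)]-\cE_{\bs'}[M(\bs)]|$ for regular $\bs$, with failure probability $\delta/2$.

Generate the two datasets by drawing $z_w\sim\cP$ for $w\in W=[n]\times\{\pm1\}$ and a uniform $x\in\{\pm1\}^n$, and setting $s_i=z_{(i,x_i)}$ and $s'_i=z_{(i,-x_i)}$. Condition on the points $z_w$. Let $h_x(w)=M(\bs,z_w)$, and call $x$ regular if $\bs$ is. For $I\subseteq[n]$ put
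$$\Lambda_I(f)=\sum_{i\in I}x_i\big(f(i,1)-f(i,-1)\big),$$
and let $\|f\|_I$ be the Euclidean norm of $f$ on $I\times\{\pm1\}$. We have to bound $|\Lambda_{[n]}(h_x)|/n$.

\emph{Nested blocks.}
Let $k_0=1$. For $1\le j\le L$, let $k_j$ be the smallest number in $\{1,2,4,\ldots\}$ that is at least $200nD_j/t_j^2$. Since $t_j\ge15D_j$, we have $k_j\le2n$. The \emph{blocks of level $j$} are the nonempty sets $\{i:(l-1)n/k_j<i\le ln/k_j\}$ for $l\in[k_j]$. Each has size at most $\lceil n/k_j\rceil\le t_j^2/(100D_j)$. Since $k_j$ is non-decreasing, each lies in a block of level $j-1$, its \emph{parent}.

Let $\beta_j=\delta/(2^{j+2}k_j)\ge\delta n^{-6}$. Fix a block $I$ of level $j\ge1$ and the signs outside $I$. Apply Lemma~\ref{lem:global} to the restrictions of $h_x$ to $I\times\{\pm1\}$, with $r=2^{-j}$, $d=d_j$, $t=t_j$, $\beta=\beta_j$, and with $G$ the set of regular points. The lemma applies because $\ln(1/p)\le11D_j$. By Lemma~\ref{lem:known}(b) we obtain a set $\cC_{j,I}$ of at most $2^{Kjd_j}$ vectors, which \emph{depends only on the signs outside $I$}. Except with probability $\beta_j$, either $x$ is not regular or
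\begin{equation}\label{eq:cover}
\|h_x-f\|_I\le K2^{-j}\sqrt{2|I|}\qquad\text{for some }f\in\cC_{j,I}.
\end{equation}
At level $0$ the only block is $[n]$, and $\cC_{0,[n]}=\{0\}$ always satisfies \eqref{eq:cover}.

Let $I'$ be the parent of $I$. Since $I\subseteq I'$, the set $\cC_{j-1,I'}$ also depends only on the signs outside $I$. Put $Q_j=\ln(2^{2Kjd_j+1}/\beta_j)$. By Hoeffding's inequality for the signs in $I$ and a union bound, except with probability $\beta_j$,
\begin{equation}\label{eq:link}
|\Lambda_I(f-f')|\le2\sqrt{Q_j}\,\|f-f'\|_I\qquad\text{for all }f\in\cC_{j,I},\ f'\in\cC_{j-1,I'}.
\end{equation}
The failure probabilities add up to at most $\sum_j2k_j\beta_j\le\delta/2$.

\emph{Chaining.}
Suppose that $x$ is regular and that \eqref{eq:cover} and \eqref{eq:link} hold for all blocks. Concatenate the vectors given by \eqref{eq:cover} at level $j$ into one vector $f_j\in\mathbb R^W$. Then $\|h_x-f_j\|_{[n]}\le K2^{-j}\sqrt{2n}$. In particular, $|\Lambda_{[n]}(h_x-f_L)|\le2Kn2^{-L}$. Summing \eqref{eq:link} over the blocks of level $j$ and using Cauchy--Schwarz gives
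$$\frac1n|\Lambda_{[n]}(f_j-f_{j-1})|\le\frac2n\sqrt{Q_jk_j}\,\|f_j-f_{j-1}\|_{[n]}=O\Big(2^{-j}\sqrt{Q_jk_j/n}\Big).$$
If $k_j=1$, then $Q_j=O(j(d_j+1)+\ln(1/\delta))$. If $k_j>1$, then $k_j\le400nD_j/t_j^2$ and $Q_j=O(D_j)$. In both cases $\sqrt{Q_jk_j/n}=O(\eps_j)$. Since $f_0=0$, summing over $j\le L$ completes the proof.
\end{proof}

\section{Applications}

\subsection{Empirical risk minimization}
\begin{proof}[Proof of Corollary~\ref{cor:erm}]
Let $M(\bs)$ be a function in $\F_\bs(\eps)$ with the largest estimation error, and let $t=\eps n/2$. If $\dist(\bs,\by)\le t$, then the empirical means of any $f\in\F$ on $\bs$ and on $\by$ differ by at most $\eps/2$. Hence $M_t(\bs)\subseteq\F_\bs(2\eps)$, and Theorem~\ref{thm:main} gives the claim.
\end{proof}

\subsection{Greedy choices, tuning and stopping}
We first record what our theorems say about an arbitrary choice among stable algorithms.

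\begin{lem}\label{lem:choice}
Let $M(\bs)=M^{v(\bs)}(\bs)$, where every $M^v$ is $\gamma$-uniformly stable and $v(\cdot)$ is an arbitrary rule. Let $t>0$, let $d\ge0$ be an integer, and let $q=d+\ln(1/\delta)$. With probability at least $1-\delta$, either $v(\cdot)$ takes more than $2^d$ values within distance $t$ of $\bs$, or
$$\DM\le c\left(\sqrt{\frac qn}+\frac{q\ln n}t+\gamma q\ln^2n\right).$$
If every $M^v$ outputs a fixed Boolean function, the bound improves to $c(\sqrt{q/n}+q/t)$.
\end{lem}
\begin{proof}
Let $t_j=\min\{t,2^{-j}/(2\gamma)\}$. If $v(\cdot)$ takes at most $2^d$ values within distance $t$ of $\bs$, then $M_{t_j}(\bs)$ is a union of $2^d$ sets of diameter at most $2^{-j}$. Apply Theorem~\ref{thm:real} with $d_j=d$. For the last claim, apply Theorem~\ref{thm:vc}.
\end{proof}

A \emph{greedy procedure} is given by a finite rooted tree in which every node has a score. The score is a function of the dataset with sensitivity $\kappa>0$. The procedure starts at the root and repeatedly moves to a child of largest score, with a fixed rule for ties. On reaching a leaf $v$ it outputs $M^v(\bs)$, where $M^v$ is $\gamma$-uniformly stable. For example, $\kappa=1/n$ if the scores are empirical means of fixed functions with values in $[0,1]$, and $\kappa=\gamma+1/n$ if they are negated training errors of $\gamma$-uniformly stable algorithms.

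Fix a tolerance $\eps>0$. Let $m_k(\bs)$ be the number of children, at step $k$ of the run on $\bs$, whose score is within $\eps$ of the largest. Put $H(\bs)=\sum_k\log_2m_k(\bs)$.

\begin{cor}\label{cor:greedy}
Let $M$ be a greedy procedure and $Q=H(\bs)+\ln(1/\delta)$. With probability at least $1-\delta$,
$$\DM\le c\left(\sqrt{\frac Qn}+\frac{\kappa Q\ln n}\eps+\gamma Q\ln^2n\right).$$
If every leaf outputs a fixed Boolean function, the bound improves to $c(\sqrt{Q/n}+\kappa Q/\eps)$.
\end{cor}

\begin{proof}
Fix an integer $d\ge0$, and modify the procedure to output $0$ whenever $H>d$. Let $t=\eps/(4\kappa)$ and fix any dataset $\bs$. Consider the random walk that starts at the root and moves to a uniformly random child among those whose score on $\bs$ is within $\eps/2$ of the largest.

Let $\dist(\bs,\by)\le t$, so that all scores on $\bs$ and $\by$ differ by at most $\eps/4$. At each step of the run on $\by$, the chosen child is one of the options of the walk. Moreover, all these options are within $\eps$ of the largest score on $\by$. So the walk ends at the leaf chosen on $\by$ with probability at least $2^{-H(\by)}$. It follows that the modified procedure makes at most $2^d+1$ different choices within distance $t$ of $\bs$.

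Apply Lemma~\ref{lem:choice} with $d+1$ in place of $d$ and with failure probability $\delta2^{-d-1}$. Take a union bound over $d$, and use the result for $d=\lceil H(\bs)\rceil$.
\end{proof}

\subsection{Differential privacy and uniform stability}
A randomized algorithm $A$ with finite range is $\eps$-differentially private if the probabilities $p_\bs(v)=\Pr[A(\bs)=v]$ satisfy $p_\by(v)\le e^\eps p_\bs(v)$ whenever $\dist(\bs,\by)=1$.

\begin{cor}\label{cor:dp}
Let $A$ be $\eps$-differentially private for some $\eps>0$, and let $M^v$ be $\gamma$-uniformly stable for every $v$ in its range. With probability at least $1-\delta$ over $\bs\sim\cP^n$ and $v=A(\bs)$,
$$\Delta_\bs(M^v)\le c\left(\eps\ln n+\gamma\ln^2(n)\ln(1/\delta)+\sqrt{\frac{\ln(1/\delta)}n}\right).$$
If every $M^v$ outputs a fixed Boolean function, the bound improves to $c(\eps+\sqrt{\ln(1/\delta)/n})$.
\end{cor}

The last bound is that of \cite{DFH15}, obtained here from Theorem~\ref{thm:vc} with only a constant loss.

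\begin{proof}
Let the $E_v$ be independent standard exponential variables, and implement $A(\bs)$ as the $v$ that minimizes $E_v/p_\bs(v)$. This has the right distribution, and the minimum is itself a standard exponential variable. Let $a=\ln(3/\delta)$, and modify the algorithm to output the zero function when the minimum exceeds $a$. On $\bs$ this happens with probability $\delta/3$.

Let $t=\ln(1/\delta)/\eps$. If $\dist(\bs,\by)\le t$, then $p_\by\le p_\bs/\delta$. So every $v$ chosen by the modified algorithm within distance $t$ of $\bs$ satisfies $E_v\le ap_\bs(v)/\delta$. The expected number of such $v$ is at most $a/\delta$. Except with probability $\delta/3$, there are at most $3a/\delta^2$ of them. Now condition on the variables $E_v$ and apply Lemma~\ref{lem:choice} with failure probability $\delta/3$ and $d=\lceil\log_2(1+3a/\delta^2)\rceil=O(\ln(1/\delta))$.
\end{proof}

\end{document}
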